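# On the Golden-Ratio Temperature of $d$-Mixup in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixup is a popular training-time alternative to temperature scaling. To analyze it for unrestricted models, Chidambaram and Ge introduced $d$-Mixup, which mixes $d+1$ points in dimension $d$, and bounded its calibration error by an unspecified constant. In this work, we ask what $d$-Mixup actually predicts. For a low-dimensional signal embedded in high-dimensional Gaussian noise, we prove that with enough data the minimizer of its loss converges to $t\,\eta(x/t)+(1-t)\pi_Y$. Here $\eta$ is the true posterior, $\pi_Y$ is the class prior, and $t=(\sqrt5-1)/2$ regardless of the signal. On symmetric Gaussian classes, this is the Bayes classifier at temperature $0.618$ followed by label smoothing of strength $0.382$. We also determine how $t$ depends on the number of mixed points and on a cutoff on their distances. As a consequence, $d$-Mixup can have calibration error of order $\log k$ on $k$ classes, even after oracle temperature scaling. On the other hand, a cutoff that rejects only an exponentially small fraction of the mixings makes this error arbitrarily small.

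## 1 Introduction

A classifier that supports decisions should report probabilities that can be taken at face value. Deep networks often do not (Guo et al., 2017), and there are two families of remedies. One adjusts a trained model, most commonly by dividing its logits by a temperature. The other changes the training objective, for instance through Mixup (Zhang et al., 2018), which trains on convex combinations of examples and of their labels.

Chidambaram and Ge (2024) proved a separation between these families. To reason about models with no structural restrictions, they introduced *$d$-Mixup*, which mixes $d+1$ points so that the mixed points fill out simplices in $\mathbb R^d$. The minimizer of this objective has a closed form, as a sum over the simplices containing the test point. On certain distributions with $k$ overlapping classes it has calibration error $O(1)$, whereas temperature-scaled interpolators have error of order $\log k$.

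That analysis bounds the predicted probabilities only up to constants, under an assumption on how the mixed points are distributed. In high dimensions it is not even clear what to expect. A typical mixture of $d+1$ Gaussian points lies near the mean of the data and has nearly the class prior as its label, while a test point lies at distance $\sqrt d$ from the mean. We therefore study the following question:

> *Which predictor does $d$-Mixup learn when the dimension is large, and how well calibrated is it?*

### 1.1 Main Contributions and Outline

We identify the predictor exactly for data consisting of a fixed signal and many Gaussian noise coordinates. Sections 2 and 3 define the calibration error and the objective. We allow about $\gamma d$ mixed points, for any $\gamma\ge1$, and a cutoff $\rho\sqrt d$ on their distances.

Our main result (Theorem 4.3) is that the minimizer converges to $t\,\eta(x/t)+(1-t)\pi_Y$ for an explicit $t=t(\gamma,\rho)$. For $d+1$ points and no cutoff, $1/t$ is the golden ratio. The key idea is that *conditioned on producing a test point, the mixing weights condense*: one point receives weight $t$, and the others average out to the mean input and the mean label. Theorem 4.4 locates the sample sizes at which this happens.

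In Section 4.3 we draw two conclusions for symmetric Gaussian classes. First, the calibration error tends to zero as the cutoff decreases to the typical distance between points. Second, without a cutoff, $d$-Mixup can retain $38\%$ of the error of uniform guessing after oracle temperature scaling. With $3d+1$ mixed points it can retain all of it, although its predicted class is Bayes optimal.

### 1.2 Related Work

**Theory of Mixup.** The closed form of the minimizer is due to Chidambaram et al. (2022) for two points and to Chidambaram and Ge (2024) for $d+1$ points. On Gaussian classes, Zhang et al. (2022) and Oh and Yun (2023) analyze two-point Mixup for linear models. Mixing many points with Dirichlet weights is used by Venkataramanan et al. (2022), and is analyzed through a Taylor approximation by Park et al. (2022).

The closest precursor of our formula is due to Carratino et al. (2022). They rewrite two-point Mixup as training on randomly perturbed data whose inputs and labels are shrunk towards their means by the expected larger weight. Our limit is the posterior of data shrunk in this way. In our setting, however, the perturbation provably disappears, and the shrinkage factor is set by a large deviation. The expected largest weight is only about $(\log d)/d$.

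**Failures of Mixup and locality.** Mixup can hurt calibration in practice (Maroñas et al., 2020), and mixed points can intrude on other classes (Guo et al., 2019). This has motivated distance-aware mixing (Baena et al., 2022; Bouniot et al., 2023). We compute the effect of a distance cutoff exactly.

**Probabilistic tools.** Condensation on one coordinate of a constrained simplex is a known phenomenon (Szavits-Nossan et al., 2014; Chatterjee, 2017; Arenaza et al., 2026), and it also occurs for random flights in fixed dimension (Mori et al., 2021). Lemma A.3 adapts Chatterjee's localization argument. Our passage to finite samples is a truncated second moment argument in the style of soft covering (Han and Verdú, 1993). The geometrically decaying weights in the proof of Theorem 4.4 are borrowed from sparse regression codes (Venkataramanan et al., 2014).

## 2 Theoretical Preliminaries

**Notation.** The dataset $\mathcal X$ consists of $N$ i.i.d. draws $(x_i,y_i)$ from a distribution $\pi$ on $\mathbb R^d\times[k]$, and $(X,Y)\sim\pi$ is an independent test point. The posterior $\eta(x)=\pi(Y=\cdot\mid X=x)$ and the prior $\pi_Y$ are vectors in $\mathbb R^k$. We write $e_y$ for the standard basis vectors, $\phi$ for the softmax function, $\|\cdot\|$ for the Euclidean norm, and $H(Y\mid X)$ for conditional entropy. Unless stated otherwise, limits are taken as $d\to\infty$, in probability over $\mathcal X$ and $X$.

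**Calibration.** Following Chidambaram and Ge (2024), we measure the calibration error of a model $g:\mathbb R^d\to\mathbb R^k$ by
$$\mathrm{Err}(g)=\mathbb E_X\big[d_{\mathrm{KL}}\big(\eta(X),\phi(g(X))\big)\big].$$
The error after *oracle temperature scaling* is $\inf_{T>0}\mathrm{Err}(g/T)$. Uniform guessing has error $\log k-H(Y\mid X)$.

## 3 Training Approach

Fix $\gamma\ge1$ and $\rho\in(\sqrt2,\infty]$, and let $m=\lfloor\gamma d\rfloor+1$. Draw a uniformly random tuple $\sigma$ of $m$ distinct indices, and draw $\lambda\in\mathbb R^m$ uniformly from the probability simplex. Let $z_\sigma(\lambda)=\sum_j\lambda_jx_{\sigma_j}$, and let $\mathcal A$ be the event that all distances between the chosen points are at most $\rho\sqrt d$. The objective is
$$J(g)=-\mathbb E_{\sigma,\lambda}\Big[\mathbf 1_{\mathcal A}\sum_{j}\lambda_j\log\phi^{y_{\sigma_j}}\big(g(z_\sigma(\lambda))\big)\Big].$$
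The case $\gamma=1$ is $d$-Mixup with a distance cutoff.

Let $\xi_y(z)$ be the density at $z$ of the mixed point, weighted by $\mathbf 1_{\mathcal A}\sum_{j:\,y_{\sigma_j}=y}\lambda_j$. Equation (A.1) gives a formula for it. Then $J(g)=-\int\sum_y\xi_y(z)\log\phi^y(g(z))\,dz$. Minimizing pointwise, as in the optimality lemma of Chidambaram and Ge, gives the optimal prediction
$$\hat\eta_y(z)=\frac{\xi_y(z)}{\sum_{y'}\xi_{y'}(z)}$$
wherever the denominator is positive. Elsewhere we set $\hat\eta$ arbitrarily. Equivalently, $\hat\eta(z)$ is the expected mixed label under $\hat Q_z$, the law of $(\sigma,\lambda)$ conditioned on $\mathcal A$ and on $z_\sigma(\lambda)=z$. We write $\bar\xi_y(z)=\mathbb E_{\mathcal X}[\xi_y(z)]$ for the population counterpart of $\xi_y$.

**Definition 3.1 (Asymptotic Mixup Interpolator).** A sequence of models $g$, one for each $d$, is an *asymptotic Mixup interpolator* if $\phi(g(X))-\hat\eta(X)\to0$ and its predicted probabilities are bounded below by a positive constant independent of $d$.

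The lower bound prevents rare test points from dominating the KL divergence.

**Remark 3.2.** Chidambaram and Ge also restrict the angles of each simplex, which they use to invert the matrix of its edges and to simplify their estimates. Invertibility holds almost surely in our setting. We drop the angle condition, as their experiments do, and make no claim about the objective that includes it.

## 4 Main Theoretical Results

We begin with the simplest case, which already shows where the golden ratio comes from. Full proofs of all results are in Appendix A.

### 4.1 Warm-Up: Two Overlapping Gaussians

Up to a translation, the following is the synthetic data model of Chidambaram and Ge.

**Proposition 4.1.** *Let the classes be $\mathcal N(\mu,I_d)$ and $\mathcal N(-\mu,I_d)$, with equal priors and $\|\mu\|$ fixed. Let $\gamma=1$ and $\rho=\infty$. There is an absolute constant $C$ such that, if $N\ge(Cd)^{d/2}$, then*
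$$\hat\eta_1(X)-\left(\frac{t}{1+e^{-2\langle\mu,X\rangle/t}}+\frac{1-t}{2}\right)\to0,\qquad t=\frac{\sqrt5-1}{2}.$$

The true posterior is the same expression with $t=1$. In particular, the limiting confidence never exceeds $(1+t)/2\approx0.809$, however well separated the classes are.

**Proof Sketch.** Given $\lambda$, the mixed point is nearly $\mathcal N(0,r^2I_d)$ with $r=\|\lambda\|$. Its density at a point of norm $\sqrt d$ is proportional to $r^{-d}e^{-d/(2r^2)}$, which is negligible unless $r$ is of constant order. The cheapest way to have $r\approx t$ is for one weight to equal $t$, at a probability cost of $(1-t)^d$. Maximizing $\log(1-t)-\log t-1/(2t^2)$ gives $t^2=1-t$. The remaining points average out, so the heavy point lies near $X/t$ and its label has law $\eta(X/t)$.

### 4.2 Generalizing to Arbitrary Signals

The value of $t$ above is determined by the noise coordinates alone, so the signal need not be Gaussian.

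**Definition 4.2 (Signal-Plus-Noise Distribution).** Fix a pair $(S,Y)$ in $\mathbb R^q\times[k]$, not depending on $d$, such that:

1. (Centered signal) $S$ is sub-Gaussian with mean zero.
2. (Regular density) $S$ has a bounded, continuous, everywhere positive density $f$.
3. (Regular labels) Every class has positive prior, and $s\mapsto\mathbb P(Y=\cdot\mid S=s)$ is continuous.

We let $X=(S,W)$, where $W\sim\mathcal N(0,I_{d-q})$ is independent of $(S,Y)$.

After an isometry, this covers every fixed configuration of Gaussian classes with identity covariance. Let $t_\gamma$ be the unique root in $(0,1)$ of $(1-u)(1-u^2)=\gamma u^3$, and define
$$\tau=\frac1{\sqrt{\rho^2-1}},\qquad t=\max\{t_\gamma,\tau\},\qquad \eta^*(x)=t\,\eta(x/t)+(1-t)\,\pi_Y.\tag{4.1}$$
We have $t_1=(\sqrt5-1)/2$ and $t_3=1/2$. For $\gamma=1$, a cutoff with $\rho\ge1.91$ has no effect on $t$.

**Theorem 4.3.** *Let $\pi$ satisfy Definition 4.2. Then $\bar\xi_y(X)/\sum_{y'}\bar\xi_{y'}(X)-\eta^*_y(X)\to0$ for every $y$. Moreover, there is $C=C(\gamma,\rho)$ such that if $N\ge(Cd)^{d/2}$, then $\xi_y(X)/\bar\xi_y(X)\to1$ for every $y$, and hence*
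$$\hat\eta(X)-\eta^*(X)\to0.$$

**Proof Sketch.** Almost all mixed points have norm about $\sqrt d$ and are nearly orthogonal to the heavy point. The cutoff therefore limits the norm of the heavy point to $\sqrt d/\tau$, which forces its weight to be at least $\tau$. We estimate the density of the mixed point to within a factor $e^{O(\sqrt d\log d)}$. This is accurate enough to show that the light points still obey the law of large numbers after conditioning. Finally, $\xi_y$ is a U-statistic, whose variance we bound after discarding degenerate weights and simplices.

Large samples are unavoidable for this objective. If $N\le e^{(1/2-\epsilon)d}$, then with high probability $\langle W_i,W\rangle<\|W\|^2$ for all training points. The test point is then outside their convex hull, where the loss imposes no constraint. Our next result describes what happens between the two sample sizes. Let $D_\delta$ be the event that the largest weight is within $\delta$ of $t$ and the other weights have Euclidean norm at most $\delta$.

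**Theorem 4.4.** *Let $\pi$ satisfy Definition 4.2.*

1. *If $(\log N)/d\to\infty$, then $\hat Q_X(D_\delta)\to1$ for every $\delta>0$.*
2. *There is $\beta_0$ such that, for every $\beta\ge\beta_0$, some $\delta>0$ satisfies $\hat Q_X(D_\delta)\to0$ whenever $\beta_0\le(\log N)/d\le\beta$.*
3. *If $m\le N\le d^{(1/2-\epsilon)d}$ for a fixed $\epsilon>0$, then $\xi_y(X)/\bar\xi_y(X)\to0$ for every $y$.*

*In the first two parts, $\hat Q_X$ is defined with probability tending to one.*

Thus the exponent $1/2$ in Theorem 4.3 is sharp for the concentration of $\xi_y$, although the weights condense earlier.

### 4.3 Consequences for Calibration

In this section we take $N\ge(Cd)^{d/2}$. Asymptotic Mixup interpolators then exist: one is $g^y=\log\max\{\hat\eta_y,\kappa\}$, for any $0<\kappa<(1-t)\min_y\pi_Y(y)$.

Call the classes *symmetric Gaussian* if they are $\mathcal N(\mu_y,I_d)$ with equal priors, where the means lie in a fixed $\mathbb R^q$, have equal norms, and sum to zero. The Bayes logits are then $g_B^y(x)=\langle\mu_y,x\rangle$, and
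$$\eta^*_y(x)=t\,\phi^y\big(g_B(x)/t\big)+\frac{1-t}{k}.\tag{4.2}$$
So training with $d$-Mixup amounts to post-processing the Bayes model by temperature scaling and label smoothing. The limiting predicted class is Bayes optimal.

**Proposition 4.5.** *For symmetric Gaussian classes, every asymptotic Mixup interpolator $g$ satisfies*
$$\lim_{d\to\infty}\mathrm{Err}(g)\le\log\frac1t+\Big(\frac1t-1\Big)H(Y\mid X).$$
*In particular, if $\rho^2=2+\epsilon$, then the limit is at most $\epsilon(1+\log k)/2$.*

For $\gamma=1$ and any cutoff, the bound is at most $0.49+0.62\,H(Y\mid X)$. This is an explicit constant whenever the label uncertainty is bounded. Since distances concentrate at $\sqrt{2d}$, the cutoff $\rho^2=2+\epsilon$ rejects only an exponentially small fraction of the tuples. When $\epsilon$ is small, those tuples are the ones that would otherwise determine the prediction at a test point.

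The entropy term cannot be removed, even with the help of temperature scaling.

**Theorem 4.6.** *Fix $0<\theta<t^2$, and let $\mu_y=\sqrt{2\theta\log k}\,(e_y-\mathbf 1/k)\in\mathbb R^k$. As $k\to\infty$, uniform guessing has error $(\theta+o(1))\log k$, and asymptotic Mixup interpolators satisfy*
$$\lim_{k\to\infty}\lim_{d\to\infty}\frac{\mathrm{Err}(g)}{\theta\log k}=\lim_{k\to\infty}\lim_{d\to\infty}\frac{\inf_{T>0}\mathrm{Err}(g/T)}{\theta\log k}=\min\Big\{1,\Big(\frac1t-1\Big)^2\Big\}.$$
*Without a cutoff, this equals $(3-\sqrt5)/2\approx0.382$ for $\gamma=1$, and it equals $1$ for $\gamma\ge3$.*

**Proof Sketch.** The first term of (4.2) is too sharp and the second is flat. Lowering the temperature sharpens the first term further. Raising it moves almost all of the mass to the flat term. To leading order, no temperature improves on $T=1$.

This does not contradict the $O(1)$ bound of Chidambaram and Ge, which requires each class to overlap boundedly many others.

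## 5 Conclusion

On a fixed signal in high-dimensional Gaussian noise, $d$-Mixup has a bias that more data does not remove. The bias is described by a single number $t$, which depends on the mixing scheme but not on the signal. It can cause a $\log k$ error of the kind that $d$-Mixup was designed to avoid, and a suitable distance cutoff makes it arbitrarily small.

Our results concern the unrestricted minimizer of the objective at very large sample sizes. We have not run experiments, and we do not claim that networks trained on practical datasets reach this minimizer. We also leave open whether the prediction itself, and not only the weights, converges for all $N$ between $e^{\omega(d)}$ and $(Cd)^{d/2}$.

## A Full Proofs

Besides Hoeffding's inequality for sub-Gaussian sums, we use two standard tail bounds:

- A Gaussian vector $V$ with covariance at most $a^2I$ satisfies $\mathbb P(\|V\|\ge\mathbb E\|V\|+x)\le e^{-x^2/(2a^2)}$.
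- A chi-squared variable satisfies $\mathbb P(\chi^2_D\le(1-\delta)D)\le e^{-D\delta^2/4}$.

The constants $c,C>0$ may depend on $\gamma$, $\rho$ and the law of $(S,Y)$, and may change from line to line. We set $n=d-q$ and $\varepsilon_d=d^{-1/2}\log d$. Since $\eta$ depends only on the signal, we also write $\eta(s)$.

### A.1 The Conditioned Mixing Measure

A *configuration* is a weight vector $\lambda$ together with $m$ labeled points $(X_j,Y_j)$, where $X_j=(S_j,W_j)$. Let $L$ be the almost surely invertible matrix with columns $X_j-X_{d+1}$ for $j\le d$. For a function $F\ge0$ of the configuration, define
$$h_z[F]=\frac{(m-1)!}{|\det L|}\,\mathbf 1_{\mathcal A}\int F\,\mathbf 1_{\lambda\ge0}\;d\lambda_{d+2}\cdots d\lambda_m,\tag{A.1}$$
where $\lambda_1,\dots,\lambda_{d+1}$ are determined by $\sum_j\lambda_j=1$ and $\sum_j\lambda_jX_j=z$. There is no integral when $m=d+1$. By a linear change of variables, $h_z[F]$ is the density at $z$ of the mixed point weighted by $F\mathbf 1_{\mathcal A}$. In particular,
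$$\int h_z[1]\,dz\le1\qquad\text{and}\qquad h_z[1]\le\frac{m^d}{|\det L|}.\tag{A.2}$$

Let $\hat\nu_z$ be the average of the measure $h_z$ over all tuples of distinct training points, and let $\nu_z=\mathbb E\hat\nu_z$. With $F_y=\sum_{j:Y_j=y}\lambda_j$, we have $\xi_y(z)=\hat\nu_z[F_y]$ and $\bar\xi_y(z)=\nu_z[F_y]$. Under $\hat Q_z$, the configuration has law $\hat\nu_z/\hat\nu_z[1]$.

We only use functions and events that are invariant under permuting the $m$ vertices. To describe them, we give index $1$ to the largest weight and write
$$r=\|\lambda\|,\qquad v^2=r^2-\lambda_1^2,\qquad R=\sum_{j\ge2}\lambda_jS_j.$$
Let $p_r$ be the density of $\mathcal N(0,r^2I_n)$. We can also compute the density of the mixed point by first conditioning on $\lambda$. By uniqueness of disintegration, for almost every $z=(s,w)$,
$$\nu_z[F]=m\,\mathbb E\big[\mathbf 1\{\lambda_1=\max_j\lambda_j\}\;\lambda_1^{-q}f(S_1)\;p_r(w)\;F\,\mathbf 1_{\mathcal A}\big].\tag{A.3}$$
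In this expectation, $\lambda$ is uniform and $(S_j,Y_j)_{j\ge2}$ are independent copies of $(S,Y)$. The first vertex has $S_1=(s-R)/\lambda_1$ and $Y_1\sim\eta(S_1)$. The noise is
$$W_j=\frac{\lambda_j}{r^2}w+\tilde W_j,\qquad\tilde W_j=\Gamma_j-\frac{\lambda_j}{r^2}\sum_i\lambda_i\Gamma_i,\tag{A.4}$$
where the $\Gamma_j\sim\mathcal N(0,I_n)$ are independent of each other and of everything else. The factor $\lambda_1^{-q}f(S_1)$ in (A.3) is at most $Cm^q$.

Fix $K$, and call $z$ *typical* if $\|s\|\le K$ and $\big|\|w\|^2/d-1\big|\le\varepsilon_d$. The probability that $X$ is typical tends to $\mathbb P(\|S\|\le K)$, so it suffices to work with typical points. All estimates below hold uniformly over almost all typical $z$ once $d$ is large, and $K$ affects only how large.

Define
$$\ell(r)=-\tfrac12\log(2\pi)-\log r-\frac1{2r^2},\qquad\Psi(u)=\gamma\log(1-u)+\ell(u).$$
The function $\ell$ is strictly increasing on $(0,1]$. The derivative $\Psi'(u)$ has the sign of $(1-u)(1-u^2)-\gamma u^3$, which is strictly decreasing in $u$. Hence $t$ is the unique maximizer of $\Psi$ subject to $u\ge\tau$.

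For any fixed $r_0\le1/2$,
$$\log p_r(w)=d\,\ell(r)+O(d\varepsilon_d)\qquad\text{for }r_0\le r\le1.\tag{A.5}$$
The function $r\mapsto p_r(w)$ increases up to its maximum at $r^2=\|w\|^2/n$. So $p_r(w)\le p_{r_0}(w)$ for $r\le r_0$, and $p_r(w)\le1$ for all $r$.

### A.2 Condensation Lemmas

We first bound the density of the mixed point from below.

**Lemma A.1.** *There is a constant $K_0$ such that every symmetric set $\Lambda$ of weight vectors with largest weight at least $t+K_0\varepsilon_d$ satisfies*
$$\nu_z[\Lambda]\ge\mathbb P(\lambda\in\Lambda)\,e^{d\ell(t)-Cd\varepsilon_d}.$$
*In particular, $\nu_z[1]\ge e^{d\Psi(t)-Cd\varepsilon_d}$.*

*Proof.* Fix $\lambda\in\Lambda$ in (A.3). Since $t\le r\le1$, we have $p_r(w)\ge e^{d\ell(t)-Cd\varepsilon_d}$.

We have $\mathbb E\|R\|^2\le\mathbb E\|S\|^2$. So with probability at least $1/2$, both $\|R\|\le C$ and $\max_{j\ge2}\|S_j\|\le d^{1/4}$. On this event $S_1$ lies in a fixed compact set, and $f(S_1)$ is bounded below. This suffices if $\rho=\infty$.

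Suppose that $\rho<\infty$. By (A.4), $W_i-W_j$ is Gaussian with covariance at most $2I$. Since $(\lambda_i-\lambda_j)^2\le r^2$,
$$\mathbb E\|W_i-W_j\|^2=2n+\frac{(\lambda_i-\lambda_j)^2}{r^2}\Big(\frac{\|w\|^2}{r^2}-n\Big)\le\max\Big\{2d,\;d+\frac{\|w\|^2}{r^2}\Big\}.$$
We have $r\ge\tau+K_0\varepsilon_d$ and $1+\tau^{-2}=\rho^2>2$. For large $K_0$, the right side is therefore at most $(\rho\sqrt d-2\log d)^2$.

By Gaussian concentration and a union bound, with probability at least $1/2$ all noise distances are at most $\rho\sqrt d-\log d$. This event is independent of the signal event above. Together they imply $\mathcal A$, because $(\rho\sqrt d-\log d)^2+4\sqrt d\le\rho^2d$.

The last claim follows because a given coordinate of $\lambda$ exceeds $x$ with probability $(1-x)^{m-1}$. ∎

Next we show that the cutoff makes it costly for the heavy points to carry total weight less than $\tau$.

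**Lemma A.2.** *Fix $r_0>0$. Let $\lambda$ satisfy $r\ge r_0$, and for $B\subseteq[m]$ put $u_B=\sum_{j\in B}\lambda_j$ and $v_B^2=\sum_{j\notin B}\lambda_j^2$. Under (A.4),*
$$\mathbb P\Big(\max_{i,j}\|W_i-W_j\|\le\rho\sqrt d\Big)\le3\exp\Big(-\frac{c\,d\,\Delta^2}{v_B^2+1/m}\Big),\qquad\Delta=\big(\tau-u_B-C_1(v_B^2+\varepsilon_d)\big)_+,$$
*where the constants $c$ and $C_1$ may depend on $r_0$.*

*Proof.* We may assume $\rho<\infty$, since otherwise $\Delta=0$. Let $\bar W=\frac1m\sum_jW_j$ and $0<\delta\le1/4$. Consider the events
$$\frac1m\sum_j\|W_j\|^2\ge d(1-\varepsilon_d-\delta),\qquad\|\bar W\|\le2+\delta\sqrt d,\qquad\Big\langle w,\sum_{j\notin B}\lambda_jW_j\Big\rangle\le\Big(\frac{v_B^2}{r^2}+\delta\Big)\|w\|^2.$$
Each fails with probability at most $\exp(-cd\delta^2/(v_B^2+1/m))$, for the following reasons.

- We have $\sum_j\|W_j\|^2\ge\sum_j\|\tilde W_j\|^2\sim\chi^2_{(m-1)n}$, since $\sum_j\lambda_j\tilde W_j=0$.
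- The vector $\bar W$ is Gaussian with mean $w/(mr^2)$ and covariance at most $I/m$, so $\mathbb E\|\bar W\|\le2$.
- The inner product is Gaussian with mean $v_B^2\|w\|^2/r^2$ and variance at most $v_B^2\|w\|^2$.

Suppose that all three events hold and all distances are at most $\rho\sqrt d$. Then for every $j$,
$$\|W_j-\bar W\|^2=\frac1m\sum_i\|W_j-W_i\|^2-\frac1m\sum_i\|W_i\|^2+\|\bar W\|^2\le d\,(\tau^{-2}+2\varepsilon_d+2\delta).$$
Hence $\|W_j\|\le(\tau^{-1}+C(\delta+\varepsilon_d))\|w\|$. Taking the inner product of $w=\sum_j\lambda_jW_j$ with $w$ now gives
$$\tau-u_B\le C_1(\delta+\varepsilon_d+v_B^2)$$
for a constant $C_1\ge2$. If $\Delta>0$, this is impossible for $\delta=\Delta/(2C_1)$. For that $\delta$, the distance bound therefore forces one of the three events to fail. ∎

Let $m_0=\lceil d/\sqrt{\log d}\rceil$, let $u$ be the sum of the $m_0$ largest weights, and let $G_\delta=D_\delta\cap\{u\le t+\delta\}$.

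**Lemma A.3.** *For every $\delta>0$ there is $c_\delta>0$ such that $\nu_z[G_\delta^c]\le e^{d\Psi(t)-c_\delta d}$.*

*Proof.* Choose $r_0\le t/2$ with $\ell(r_0)<\Psi(t)-1$. By (A.3), weights with $r<r_0$ have mass at most $e^{d\ell(r_0)+o(d)}$, so we may assume $r\ge r_0$.

Let $B$ index the $m_0$ largest weights. Every other weight is at most $1/m_0$, so $v_B^2\le1/m_0$ and
$$r^2\le\lambda_1u+1/m_0\le u^2+1/m_0.\tag{A.6}$$
By Lemma A.2, for any fixed $\delta'>0$, the weights with $u<\tau-\delta'$ have mass $e^{-\omega(d)}$. We may thus also assume $u\ge\max\{r,\tau\}-\delta'$.

The sum of $m_0$ given coordinates of a uniform $\lambda$ is distributed as the $m_0$-th smallest of $m-1$ independent uniform variables. Two union bounds give, for fixed $x<1$,
$$\mathbb P(u\ge x)\le\binom m{m_0}^2(1-x)^{m-m_0}=e^{d\gamma\log(1-x)+o(d)}.$$
Put $\Phi(u,r)=\gamma\log(1-u)+\ell(r)$. By (A.3) and (A.5), the weights with $(u,r)$ in a fixed rectangle $[u_1,u_2]\times[r_1,r_2]$ have mass at most $e^{d\Phi(u_1,r_2)+o(d)}$.

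On the compact set $\{r\ge r_0,\ \max\{r,\tau\}\le u\le1\}$, we have $\Phi(u,r)\le\Psi(u)\le\Psi(t)$, with equality throughout only at $(t,t)$. Fix an open neighborhood $U$ of $(t,t)$. For small $\delta'$, continuity of $e^\Phi$ shows that $\Phi$ is bounded away from $\Psi(t)$ on $\{r\ge r_0,\ u\ge\max\{r,\tau\}-\delta'\}\setminus U$. Covering this set by finitely many small rectangles, we find that it has mass at most $e^{d\Psi(t)-c_Ud}$ for some $c_U>0$.

Finally, (A.6) gives $(r^2-1/m_0)/u\le\lambda_1\le r$, and $v^2=r^2-\lambda_1^2$. So $(u,r)\in U$ implies $G_\delta$ when $U$ is small enough. ∎

The next lemma shows that conditioning does little to the light points. Write $\lambda_j=(1-\lambda_1)\lambda_j'$ for $j\ge2$. The *prior* of $(\lambda'_j,S_j,Y_j)_{j\ge2}$ is the law under which $\lambda'$ is uniform on the simplex and the pairs are independent copies of $(S,Y)$.

**Lemma A.4.** *If an event $E$ about $(\lambda'_j,S_j,Y_j)_{j\ge2}$ has prior probability at most $e^{-\sqrt d\log^2d}$, then $\nu_z[E]=o(\nu_z[1])$.*

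*Proof.* We first show that under the prior,
$$\mathbb P(\|\lambda'\|\ge x)\le e^{Cd\varepsilon_d-cdx}\qquad(0\le x\le1).\tag{A.7}$$
Write $\lambda'=V/\sum_jV_j$ with i.i.d. standard exponential $V_j$. The denominator is below $m/2$ with probability at most $e^{-cd}$. For the numerator,
$$\|V\|\le\sqrt m\log m+\sum_j(V_j-\log m)_+,\qquad\mathbb Ee^{(V_j-\log m)_+/2}=1+\frac1m.$$
Hence $\mathbb Ee^{\|V\|/2}\le e^{Cd\varepsilon_d}$, and Markov's inequality gives (A.7).

By Lemmas A.1 and A.3, it suffices to bound $\nu_z[E\cap D_\delta]$ for one fixed $\delta\le\min\{t,1-t\}/2$. On $D_\delta$ we have, with constants independent of $\delta$,
$$\ell(r)\le\ell(\lambda_1)+Cv^2,\qquad v^2\ge c/m,\qquad\Psi(\lambda_1)\le\Psi(t)+C(\tau-\lambda_1)_+.$$
Lemma A.2 with $B=\{1\}$ bounds the probability of $\mathcal A$, given the weights and the signals, by $3e^{-cd\Delta^2/v^2}$. Moreover, $(\tau-\lambda_1)_+\le\Delta+C_1(v^2+\varepsilon_d)$, and $C\Delta-c\Delta^2/v^2\le C'v^2$.

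The first coordinate of a uniform $\lambda$ has density $(m-1)(1-x)^{m-2}$ and is independent of $\lambda'$. Also $v\le\|\lambda'\|\le Cv$ on $D_\delta$. Inserting these facts into (A.3) and integrating over $\lambda_1$ gives
$$\nu_z[E\cap D_\delta]\le e^{d\Psi(t)+Cd\varepsilon_d}\;\mathbb E\big[\mathbf 1_E\,e^{Cd\|\lambda'\|^2}\,\mathbf 1\{\|\lambda'\|\le C\delta\}\big],$$
where the expectation is under the prior.

By Cauchy–Schwarz, this expectation is at most $\mathbb P(E)^{1/2}\big(\mathbb Ee^{2C^2\delta d\|\lambda'\|}\big)^{1/2}$. For small $\delta$, the second factor is $e^{O(d\varepsilon_d)}$ by (A.7). Since $d\varepsilon_d=\sqrt d\log d$, comparison with Lemma A.1 completes the proof. ∎

### A.3 Proofs of Proposition 4.1 and Theorem 4.3

We need one more lemma to pass from $\nu_z$ to $\hat\nu_z$. Call $\lambda$ *$\alpha$-spread* if $\|(\lambda_j)_{j\notin J}\|\ge\alpha^{|J|}$ for every nonempty proper subset $J$ of $[m]$.

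**Lemma A.5.** *Let $\alpha\in(0,1]$, possibly depending on $d$, and let $C_0\ge0$ be fixed. Suppose that $F$ takes values in $[0,1]$, vanishes unless $\lambda$ is $\alpha$-spread, and satisfies $\nu_z[F]\ge e^{-C_0d}$ for typical $z$. If $N\ge(4e^{C_0}/\alpha)^d$, then*
$$\mathbb E\Big[\Big|\frac{\hat\nu_X[F]}{\nu_X[F]}-1\Big|\,\mathbf 1\{X\text{ is typical}\}\Big]\to0.$$

*Proof.* The quantity $\hat\nu_z[F]$ is a U-statistic with kernel $h=h_z[F]$. Let $h'=h\,\mathbf 1\{h\le m^de^{d^2}\}$, and let $U'$ be the U-statistic with kernel $h'$. Then
$$\mathbb E\big|\hat\nu_z[F]-\nu_z[F]\big|\le2\,\mathbb E[h-h']+\sqrt{\mathrm{Var}(U')}.\tag{A.8}$$

*The truncation term.* For any unit vector $\vartheta$, any real $a$, and $0<x\le1$, we claim that $\mathbb P(|\langle\vartheta,X\rangle-a|\le x)\le C\sqrt x$. This is clear if the noise part of $\vartheta$ has norm at least $1/2$. Otherwise, given $W$, the signal must lie in a slab of width at most $4x$. The part of this slab inside the ball of radius $x^{-1/(2q)}$ has probability at most $C\sqrt x$, because $f$ is bounded. The complement of the ball satisfies the same bound, because $S$ is sub-Gaussian.

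Now $|\det L|$ is the product of the distances from each column to the span of the previous ones. Conditioning on $X_{d+1}$ and then on the columns in turn, the claim gives $\mathbb E|\det L|^{-1/4}\le C^d$. By (A.2),
$$\int\mathbb E[h-h']\,dz\le\mathbb P\big(|\det L|<e^{-d^2}\big)\le C^de^{-d^2/4}.$$
The density of $X$ is at most $1$ for large $d$. After dividing by $\nu_z[F]$ and averaging over typical $z$, the first term of (A.8) therefore tends to zero.

*The variance term.* Let $J$ be a nonempty proper subset of $[m]$. For $\alpha$-spread $\lambda$, the sum $\sum_{j\notin J}\lambda_jX_j$ has density at most
$$\|f\|_\infty\Big(\max_{j\notin J}\lambda_j\Big)^{-q}\,\|(\lambda_j)_{j\notin J}\|^{-n}\le\|f\|_\infty\,m^{q/2}\alpha^{-d|J|}.$$
So for almost every $z$, the conditional expectation of $h'$ given the labeled points in $J$ is at most $(3/\alpha)^{d|J|}$. By truncation, the same holds for $J=[m]$.

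Two copies of $h'$ that share exactly $j\ge1$ points thus have covariance at most $(3/\alpha)^{dj}\nu_z[F]$. Two random $m$-subsets of $[N]$ share exactly $j$ indices with probability at most $(m^2/N)^j$. Hence
$$\frac{\mathrm{Var}(U')}{\nu_z[F]^2}\le e^{C_0d}\sum_{j\ge1}\Big(\frac{m^2(3/\alpha)^d}{N}\Big)^j\le2m^2(3/4)^d\to0.\qquad∎$$

*Proof of Theorem 4.3.* Consider the conditions
$$\|\lambda'\|\le\frac{\log^3d}{\sqrt d},\qquad\min_j\lambda_j'\ge e^{-d^{3/4}},\qquad\Big\|\sum_{j\ge2}\lambda_j'S_j\Big\|+\Big\|\sum_{j\ge2}\lambda'_je_{Y_j}-\pi_Y\Big\|\le d^{-1/5}.\tag{A.9}$$
Under the prior, the first fails with probability at most $e^{-c\sqrt d\log^3d}$ by (A.7). The second fails with probability at most $m^2e^{-d^{3/4}}$. Given the first, the third fails with probability at most $Ce^{-cd^{3/5}/\log^6d}$ by Hoeffding's inequality.

By Lemma A.4, all three conditions hold with probability tending to one under $\nu_z/\nu_z[1]$. By Lemmas A.1 and A.3, $\lambda_1\to t$ under the same law. It follows that $R\to0$, that $S_1-s/t\to0$, and that $\sum_{j\ge2}\lambda_je_{Y_j}\to(1-t)\pi_Y$.

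The label $Y_1$ enters (A.3) only through $F$, so we may replace $e_{Y_1}$ by its conditional mean $\eta(S_1)$. Continuity of $\eta$ then gives
$$\frac{\nu_z[F_y]}{\nu_z[1]}-\big(t\,\eta_y(s/t)+(1-t)\pi_Y(y)\big)\to0.\tag{A.10}$$
This is the first claim. It also shows that $\nu_z[F_y]\ge c\,\nu_z[1]$.

For the second claim, let $\alpha=(1-t)/(2\sqrt m)$, and let $\Lambda$ be the set of $\alpha$-spread weights. Suppose that $G_{(1-t)/2}$ and (A.9) hold. If $1\le|J|\le m_0$, then
$$\|(\lambda_j)_{j\notin J}\|\ge\frac{1-u}{\sqrt m}\ge\alpha.$$
If $m_0<|J|<m$, the same norm is at least $\min_j\lambda_j\ge ce^{-d^{3/4}}\ge\alpha^{m_0}$. So $\lambda\in\Lambda$, and hence $\nu_z[\Lambda^c]=o(\nu_z[1])$.

By Markov's inequality, $\hat\nu_z[F_y\mathbf 1_{\Lambda^c}]/\nu_z[F_y]\to0$. By Lemma A.1, we may apply Lemma A.5 to $F_y\mathbf 1_\Lambda$ with $C_0=1-\Psi(t)$. Its sample size condition holds when $N\ge(Cd)^{d/2}$ for a suitable $C=C(\gamma,\rho)$. Thus $\xi_y(X)/\bar\xi_y(X)\to1$, and (A.10) gives $\hat\eta(X)-\eta^*(X)\to0$. ∎

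*Proof of Proposition 4.1.* Rotate $\mu$ onto the first coordinate axis and apply Theorem 4.3 with $q=1$. For $\gamma=1$, the equation defining $t_\gamma$ reduces to $1-u-u^2=0$. ∎

### A.4 Proof of Theorem 4.4

*Part 1.* Fix $0<\alpha\le\min\{t,(1-t)/4\}$. Put $a_1=t+K_0\varepsilon_d$ and $a_j=\alpha^{j-1}$ for $j\ge2$. Let $\Lambda_\alpha$ be the set of weights that satisfy $\lambda_j\ge a_j$ for all $j$ after some reordering. Such weights are $\alpha$-spread, since removing $|J|$ coordinates leaves one of the first $|J|+1$. Also,
$$\mathbb P(\lambda\in\Lambda_\alpha)\ge\Big(1-\sum_ja_j\Big)^{m-1}\ge(1-t-3\alpha)^{\gamma d}.$$
Lemma A.1 gives $\nu_z[\Lambda_\alpha]\ge e^{d\Psi(t)-C\alpha d}$, with $C$ independent of $\alpha$. By Lemma A.5, there is a constant $\beta(\alpha)$ such that, with probability tending to one,
$$\hat\nu_X[1]\ge\tfrac12e^{d\Psi(t)-C\alpha d}\qquad\text{provided that }N\ge e^{\beta(\alpha)d}.\tag{A.11}$$
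Given $\delta$, choose $\alpha$ with $C\alpha<c_\delta$. Lemma A.3 and Markov's inequality then give $\hat\nu_X[D_\delta^c]/\hat\nu_X[1]\to0$.

*An estimate for the remaining parts.* Let $O_x$ be the event that the noise part of the heaviest vertex is at distance more than $x\sqrt d$ from the line $\mathbb Rw$. In (A.4), we have $\tilde W_1\sim\mathcal N(0,(v^2/r^2)I_n)$. So for $\delta\le xt/4$, Gaussian concentration and (A.3) give
$$\nu_z\big[O_x\cap\{\lambda_1\ge t/2,\ v\le\delta\}\big]\le Ce^{-cdx^2/\delta^2}.\tag{A.12}$$

On the other hand, the unit ball of $\mathbb R^D$ has volume at most $(2\pi e/D)^{D/2}$. The noise part of a training point is therefore within $x\sqrt d$ of $\mathbb Rw$ with probability at most $(2x)^{n-1}$. If $N(2x)^{n-1}\to0$, then with probability tending to one no training point is this close, and $\hat\nu_X$ is carried by $O_x$.

*Part 2.* Fix one admissible $\alpha$, and let $\beta_0=\beta(\alpha)$. Take $x=e^{-\beta}/4$, so that $N(2x)^{n-1}\to0$. For small enough $\delta$, the bound (A.12) is exponentially smaller than (A.11). Markov's inequality then gives $\hat Q_X(D_\delta)\to0$.

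*Part 3.* Take $x=d^{-1/2+\epsilon/2}$, so that $N(2x)^{n-1}\to0$, and take $\delta=d^{-1/2}\log^3d$. The bound (A.12) is then $e^{-\omega(d)}$. By Lemmas A.1 and A.3 and by (A.9), the complement of $\{\lambda_1\ge t/2,\ v\le\delta\}$ has mass $o(\nu_z[1])$. Hence $\nu_z[O_x]=o(\nu_z[1])$, and Markov's inequality gives $\hat\nu_X[1]/\nu_X[1]\to0$. The claim follows from $\xi_y(z)\le\hat\nu_z[1]$ and $\bar\xi_y(z)\ge c\,\nu_z[1]$. ∎

### A.5 Proofs of Proposition 4.5 and Theorem 4.6

For an inverse temperature $a\ge0$, define the convex functions
$$\mathcal L_g(a)=-\mathbb E_{X,Y}\log\phi^Y(a\,g(X)),\qquad\mathcal L(a)=\mathbb E\Big[-a\log\eta_Y^*(X)+\log\sum_y\eta^*_y(X)^a\Big].$$
Then $\mathrm{Err}(ag)=\mathcal L_g(a)-H(Y\mid X)$. The coordinates of $\phi(g)$ and $\eta^*$ are bounded below uniformly in $d$. Theorem 4.3 and bounded convergence therefore give
$$\mathcal L_g\to\mathcal L\quad\text{uniformly on bounded intervals, in probability.}\tag{A.13}$$
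Throughout this section, write $b=1/t>1$.

*Proof of Proposition 4.5.* By (A.13), $\mathrm{Err}(g)\to\mathbb E\,d_{\mathrm{KL}}(\eta(X),\eta^*(X))$. By (4.2), $\eta^*_y\ge t\,\eta_y^b/\sum_{y'}\eta_{y'}^b\ge t\,\eta_y^b$. Hence
$$d_{\mathrm{KL}}(\eta,\eta^*)\le\log b+(b-1)\sum_y\eta_y\log\frac1{\eta_y},$$
and we take expectations. If $\rho^2=2+\epsilon$, then $b\le\sqrt{1+\epsilon}$, so $\log b\le b-1\le\epsilon/2$. ∎

*Proof of Theorem 4.6.* The function $\mathcal L$ does not depend on $d$, and we study it as $k\to\infty$. Let $\varsigma^2=2\theta\log k$. Up to a common shift, the Bayes logits are
$$g_B^y=\varsigma^2\,\mathbf 1\{y=Y\}+\varsigma\zeta_y,$$
with i.i.d. standard Gaussian $\zeta_y$. We claim that for fixed $x\ge0$ with $x^2\theta<1$,
$$\sum_ye^{xg_B^y}=k^{1+x^2\theta+o_P(1)}.\tag{A.14}$$
The terms with $y\ne Y$ have total expectation at most $k^{1+x^2\theta}$. The term $y=Y$ is $k^{2x\theta+o_P(1)}$, and $2x\theta\le1+x^2\theta$. This gives the upper bound. For the lower bound, the number of $y\ne Y$ with $\zeta_y\ge x\varsigma$ is binomial with mean $k^{1-x^2\theta-o(1)}\to\infty$, and each such $y$ contributes at least $k^{2x^2\theta}$.

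Taking $x=1$ gives $-\log\eta_Y(X)/\log k\to1-\theta$ in probability. This ratio is bounded in $L^2$, since $0\le-\log\eta_Y\le\log k+2\varsigma\max_y|\zeta_y|$. Hence $H(Y\mid X)=(1-\theta+o(1))\log k$, which gives the error of uniform guessing.

Since $\theta<t^2$, we can fix $a_0>1$ with $(a_0b)^2\theta<1$. For $a\in[0,a_0]$, equations (4.2) and (A.14) give
$$\eta_Y^*=k^{-1+\theta b(2-b)_++o_P(1)},\qquad\sum_y(\eta_y^*)^a=\Theta\Big(\sum_y\phi^y(b\,g_B)^a+k^{1-a}\Big)=k^{1-a+\theta b^2a(a-1)_++o_P(1)}.$$
Since $\eta_y^*\ge(1-t)/k$, the integrand defining $\mathcal L(a)$ is $O(\log k)$, and so is its derivative in $a$. Therefore, uniformly on $[0,a_0]$,
$$\frac{\mathcal L(a)}{\log k}\to1-\theta\,ab\,(2-b)_++\theta\,b^2a\,(a-1)_+.$$

The limit is nonincreasing on $[0,1]$. It is strictly increasing on $[1,a_0]$, because $b^2>b(2-b)_+$. Its minimum is thus $1-\theta b(2-b)_+$, attained at $a=1$.

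For large $k$ we have $\mathcal L(a_0)>\mathcal L(1)$. By (A.13), the same holds for $\mathcal L_g$ with probability tending to one as $d\to\infty$. Convexity then rules out all $a>a_0$, so $\inf_{a>0}\mathcal L_g(a)\to\min_{[0,a_0]}\mathcal L$. Subtracting $H(Y\mid X)$ and dividing by $\theta\log k$, we find that both limits in the theorem equal
$$1-b(2-b)_+=\min\{1,(b-1)^2\}.$$
The stated values follow from $1/t_1-1=t_1$, from $t_1^2=(3-\sqrt5)/2$, and from $t_\gamma\le1/2$ for $\gamma\ge3$. ∎
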